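\documentclass[10pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite,enumitem}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Distributed Control for Passing a Trapezoid Virtual Tube without a Separation Margin: Upper and Lower Bounds on the Passing Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how fast $M$ agents, modeled as discs of diameter $D$ with speed limit $v$, can leave a virtual tube without communication when their initial gaps are arbitrarily small. Sensing is exact, and agents are removed at the finishing line. For a narrowing trapezoid satisfying a one-agent width condition, a memoryless local feedback, sampled synchronously and fast enough, succeeds from every collision-free state within time $(L+(1+3\eta)MD)/v$. Here $L$ is the radial depth of the swarm and $\eta>0$ is arbitrarily small. The coefficient of $M$ is asymptotically sharp for the narrowest exits. If the agents share a clock and know $M$, a modified controller takes time $O((L+MD^2/B)/v)$, where $B$ is the exit width and the constant depends only on the leg angles. This is within a constant factor of the best centralized motion for every initial state that extends at least $B$ from the exit. In a connected quadrangle virtual tube, some collision-free states cannot be cleared at all. A linear time bound is proved there under a wall clearance condition and a common start time, again with no margin between agents.
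\end{abstract}

\section{Introduction}
A swarm that approaches a narrow opening has to compress. Agents that are abreast near the opening can form an arch in which none can advance. A useful controller must break such arches safely, and it should keep a wide opening busy across its whole width.

Gao, Bai and Quan \cite{source} formulate this task for trapezoid and connected quadrangle virtual tubes. Their main theorem states that a potential field controller takes all agents through a trapezoid from any collision-free state in some finite time. It gives no estimate of that time, and they leave passing efficiency open. Finite-time statements are also given for curved tubes \cite{curve} and for trapezoids with obstacles and speed constraints \cite{obstacle}. Congestion is addressed by planning or regulating the swarm density in \cite{song,zhang}, and the throughput of prearranged formations is computed in \cite{passos}.

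Quantitative guarantees are available in related models. Centralized planning for unlabeled discs achieves nearly optimal total length when the discs start well separated \cite{solovey}. Farhana, Filtser and Goldshtein \cite{farhana} allow the discs to touch, provided that their centers are two radii from the obstacles. Their centralized plan routes one robot at a time and approximates the total length within a factor $O(M)$. On grid graphs, agents with identifiers and local communication can evacuate within a constant factor of the optimal time \cite{borowiecki}. To our knowledge, no order-optimal passing time was known for discs that start in an arbitrary packing, arbitrarily close to the walls, and do not communicate.

Several ingredients below have precedents. Yielding to those in front is used in crowd models \cite{alreda}, and clearing a path by displacing discs along rays is used in \cite{farhana}. Our small separating moves stay in buffered Voronoi cells \cite{zhou}. Balancing columns by cyclically shifting compacted rows is an idea from mesh sorting \cite{schnorr}. Discontinuous feedback is implemented by sampling, as in \cite{clarke}. The contributions are the following.

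\begin{itemize}[leftmargin=*]
\item For a narrowing trapezoid with a one-agent width condition, a memoryless feedback clears every collision-free state in a time linear in $M$, with an explicit coefficient (\emph{Theorem 1}). No agent retreats as far as one safety radius. The sensing range is $2.5D$, whereas \cite{source} permits any range above $D$.
\item With a common clock and knowledge of $M$, the term $MD$ is reduced to $O(MD^2/B)$ for the same initial states (\emph{Theorem 2}). A lower bound for all centralized motions matches this when the speed limits are equal and the swarm extends at least $B$ from the exit (\emph{Proposition 1}). The controller peels the packing into rings, whose agents count themselves by moving and then share the exit evenly.
\item For connected quadrangle tubes, an additional hypothesis on the initial state is unavoidable (\emph{Proposition 2}). Clearance from the walls of a known inner polygon suffices for a linear time bound, given a common start time (\emph{Theorem 3}).
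\end{itemize}

\section{Problem Formulation}
\subsection{Agent Model}
We use the model of \cite{source}. The $M$ agents move in $\mathbb{R}^2$ according to
\begin{equation*}
\dot{\p}_i=\mathbf{v}_{\mathrm{c},i},\qquad \|\mathbf{v}_{\mathrm{c},i}\|\le v_{\mathrm{m},i}.
\end{equation*}
The \emph{safety area} $\mathcal{S}_i$ is the closed disc of radius $r_{\mathrm{s}}$ about $\p_i$. An agent knows the tube and its own position. It senses the positions of the agents within distance $r_{\mathrm{a}}+r_{\mathrm{s}}$, where $r_{\mathrm{a}}$ is the \emph{avoidance radius}. There are no identifiers or messages.

Our controllers never exceed the speed $v=\min_i v_{\mathrm{m},i}$. From now on, units are chosen so that
\begin{equation*}
D=2r_{\mathrm{s}}=1,\qquad v=1 .
\end{equation*}
Thus two agents are free of conflict if and only if $d_{ij}=\|\p_i-\p_j\|>1$.

\subsection{Virtual Tube Models}
A \emph{trapezoid virtual tube} $\T$ has two parallel bases, the starting line and the \emph{finishing line}. The latter has length $B$ and outward unit normal $\mathbf{t}_{\mathrm{c}}$. As in \cite{source}, the boundary $\partial\T$ consists of the two legs only. Let $\theta_{\mathrm{l}},\theta_{\mathrm{r}}\in[0,\pi/2)$ be their angles with $\mathbf{t}_{\mathrm{c}}$, and put $\gamma=\min(\cos\theta_{\mathrm{l}},\cos\theta_{\mathrm{r}})$.

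A \emph{connected quadrangle virtual tube} $\Q$ is a chain of convex quadrangles in which consecutive members share a base and the others are disjoint. Its boundary $\partial\Q$ is the union of the legs, and its finishing line is the last base.

\subsection{Virtual Tube Passing Problem}
\textbf{Assumption 1}. Initially the safety areas lie in the tube, do not meet its boundary, and are pairwise disjoint.

\textbf{Assumption 2}. An agent is removed when its center reaches the finishing line.

\textbf{Assumption 3} (for $\T$). The finishing line is the shorter base, and $B>r_{\mathrm{s}}/\cos\theta_{\mathrm{l}}+r_{\mathrm{s}}/\cos\theta_{\mathrm{r}}$.

We say that the agents \emph{pass safely in time $t_1$} if all are removed by time $t_1$ and, until their removal, their centers stay in the tube and their safety areas meet neither each other nor the boundary. The problem is to achieve this with $t_1$ small.

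\textbf{Remark 1}. The inequality in \emph{Assumption 3} follows from the width condition $B>2r_{\mathrm{s}}/\gamma$ of \cite[Theorem 2(iii)]{source}. A trapezoid that does not narrow is cleared by translating the whole swarm parallel to one leg.

\textbf{Remark 2}. Symmetry has to be broken. Consider two mirror-image agents in an isosceles trapezoid with $B<2$. A feedback that commutes with the reflection and has unique solutions keeps them abreast, so they cannot safely approach the finishing line. This applies to the controller of \cite[Theorem 1]{source} with symmetric panels, so its conclusion cannot hold in that situation for a small arrival tolerance. No result of \cite{source} is used in our proofs.

\section{Distributed Control for a Single Trapezoid Virtual Tube}
\subsection{Preliminaries}
\subsubsection{Polar Coordinates}
Let $\K$ be the open cone of points on the inner side of both leg lines and farther than $1/2$ from them. Take its apex as the origin, and use polar coordinates $(\rho,\theta)$ in which $\K$ is $0<\theta<\alpha$, where $\alpha<\pi$. The coordinate $x=-\mathbf{t}_{\mathrm{c}}^{\mathrm{T}}\p$ satisfies $\gamma\rho\le x\le\rho$ on $\K$. The finishing and starting lines lie on $x=x_0$ and $x=x_1$, and \emph{Assumption 3} gives $x_0>0$. Initially all centers are in $\K$ with $x_0+1/2\le x\le x_1-1/2$. It suffices to keep the centers in $\K\cap\T$ and free of conflict.

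Let $\rho_0\ge x_0$ be the infimum of $\rho$ on $\K\cap\T$, and let $\ell$ be the largest initial distance of an agent from the finishing line, regarded as a segment. Define
\begin{equation*}
\rho_{\max}=\max_i\rho_i(0),\quad L=\rho_{\max}-\rho_0,\quad k=\alpha\rho_0 .
\end{equation*}
The part of the finishing line in $\K$ has length at most $\alpha x_0/\gamma^2$, and the rest has length at most $1/\gamma$. Together with the triangle inequality, this gives
\begin{equation}
B\le (k+1)/\gamma^2,\qquad 1/2\le L\le \ell+B. \label{geom}
\end{equation}
Points with radii $a\le b$ and angular difference $\varphi$ are at distance $d$, where
\begin{equation}
d^2=(b-a)^2+4ab\sin^2(\varphi/2). \label{dist}
\end{equation}
Hence $d\ge 2a\varphi/\pi$. Moreover, $d$ does not decrease if both points are displaced radially outward and the outer one is displaced at least as much.

\subsubsection{Path Clearance}
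Agent $i$ is \emph{ahead} of agent $j$ if $(\rho_i,\theta_i)$ precedes $(\rho_j,\theta_j)$ lexicographically. For such a pair define
\begin{equation*}
s_{ij}=\dist(\p_j,[\mathbf{0},\p_i]),\qquad \chi_{ij}=\sin\min(|\theta_i-\theta_j|,\pi/2).
\end{equation*}
Then
\begin{equation}
\max(\rho_j-\rho_i,\ \rho_j\chi_{ij})\le s_{ij}\le d_{ij}\le 2s_{ij}. \label{clear}
\end{equation}
Indeed, $\rho_j\chi_{ij}$ is the distance from $\p_j$ to the whole ray of agent $i$. Also, the point of $[\mathbf{0},\p_i]$ nearest to $\p_j$ has radius at least $\rho_i-s_{ij}$, so it is within $s_{ij}$ of $\p_i$.

An arch arises because $d_{ij}>1$ does not imply $s_{ij}>1$. A short retreat removes this difficulty.

\textbf{Lemma 1}. Under \emph{Assumptions 1, 3}, if every initial radius is increased by $0.3$, then $s_{ij}>1$ whenever $i$ is ahead of $j$.

\emph{Proof}. Let $a\le b$ be the initial radii, $\varphi$ the angular difference, and $b'=b+0.3$. Both initial points lie in $\{x\ge1/2,\ \rho\le b\}$, whose diameter is $2\sqrt{b^2-1/4}$. So $b>1/\sqrt2$ and $b'>1$. With (\ref{dist}), this settles the cases where the nearest point of the segment is an endpoint.

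Otherwise $\varphi<\pi/2$, $s_{ij}=b'\sin\varphi$, and $a\in[a_0,b]$ with $a_0=b'\cos\varphi-0.3$. Suppose that $b'\sin\varphi\le1$. Write $f(a)$ for the right side of (\ref{dist}), a convex quadratic in $a$. Then
\begin{align*}
f(a_0)&\le b'^2(1-\cos\varphi)^2+2b'^2\cos\varphi\,(1-\cos\varphi)\\
&=b'^2\sin^2\varphi\le1,\\
\sqrt{f(b)}&=\frac{b\sin\varphi}{\cos(\varphi/2)}\le\frac{1-0.3\sin\varphi}{\cos(\varphi/2)}\le1 .
\end{align*}
The last step holds because $\cos(\varphi/2)+0.3\sin\varphi$ is concave on $[0,\pi/2]$ and is at least $1$ at both ends. Thus $f(a)\le1$, contradicting \emph{Assumption 1}. $\square$

\subsubsection{A Queueing Bound}
The next lemma allows agents to overtake each other.

\textbf{Lemma 2}. Let $h,\Delta>0$. Let $M$ agents carry numbers $\rho_j$, initially at most $Z$, and let ``ahead'' be a total order consistent with these numbers. Suppose that in each step every remaining agent $j$ is removed, or decreases $\rho_j$ by $h$, or ends with a number at most $\rho_i+\Delta-h$. Here $\rho_i$ is the number of some agent ahead of $j$ at the start of the step. Then after $n$ steps all remaining numbers are at most $Z+(M-1)\Delta-nh$.

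\emph{Proof}. Let a removed agent decrease its number by $h$ in every step, starting with the step of its removal. We show by induction on $n$ that the $m$th smallest number is at most $Z+(m-1)\Delta-nh$. The agent of rank $q\le m$ either decreases its number by $h$, or is bounded through an agent of rank at most $q-1$. In both cases it ends the next step at or below $Z+(q-1)\Delta-(n+1)h$. So at least $m$ numbers satisfy the required bound. $\square$

\subsection{Distributed Swarm Controller}
Let $R_{\T}=\max_{\z\in\T}\|\z\|$. Choose a margin $\eta$ and a sampling period $h$ with
\begin{equation}
0<\eta\le\frac{1}{10(R_{\T}+1)},\qquad 0<h\le\frac{\eta}{4}. \label{par}
\end{equation}
Let $s_j$ be the minimum of $s_{ij}$ over the agents $i$ ahead of $j$, with $s_j=\infty$ if there is none. At the times $0,h,2h,\dots$, agent $j$ computes and holds
\begin{equation}
\mathbf{v}_{\mathrm{c},j}=
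\begin{cases}
\p_j/\rho_j & s_j\le1+\eta\quad\text{(retreat)}\\
\mathbf{0} & 1+\eta<s_j\le1+2\eta\quad\text{(hover)}\\
-\p_j/\rho_j & s_j>1+2\eta\quad\text{(advance)}.
\end{cases}\label{ctrl}
\end{equation}
By (\ref{clear}), only agents within distance $2.4$ affect this command. The parameters depend neither on $M$ nor on the initial gaps.

\subsection{Safety and Passing Time Analysis}
\textbf{Theorem 1}. Under \emph{Assumptions 1--3}, suppose that (i) $r_{\mathrm{a}}\ge4r_{\mathrm{s}}$; (ii) the agents use (\ref{ctrl}) with parameters (\ref{par}). Then $\rho_j(t)<\rho_j(0)+1/2$ for all $j$ and $t$, and the agents pass safely in time
\begin{equation*}
t_1\le L+(1+3\eta)M .
\end{equation*}

\emph{Proof}. See \emph{Appendix A}. $\square$

\textbf{Proposition 1}. Under \emph{Assumptions 1--3}, every motion with speeds at most $1$ that passes safely in time $t_1$ satisfies
\begin{equation*}
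t_1\ge\max\left(\ell,\ \frac{M}{21B},\ (M-1)(2-B)\right).
\end{equation*}

\emph{Proof}. Clearly $t_1\ge\ell\ge1/2$. The agents that arrive during $[n,n+1]$ are within distance $1$ of the finishing line at time $n$. Their safety areas then lie in a $(B+3)\times2$ rectangle. As $B>1$, there are fewer than $32B/\pi$ of them. Hence $M\le32B\lceil t_1\rceil/\pi\le21Bt_1$.

Centers can cross the finishing line only in its middle part of length $B-1$. When one agent arrives, all others are at least $1-(B-1)$ from that part. So successive arrivals are at least $2-B$ apart in time. $\square$

With small leg angles, \emph{Assumption 3} allows $B$ to be arbitrarily close to $1$, and a long tube holds $M\gg L$ agents. Therefore the coefficient $1+3\eta$ in \emph{Theorem 1} cannot be replaced by a constant below $1$, for any controller.

\subsection{Modified Distributed Swarm Controller}
The bound of \emph{Theorem 1} does not improve when the exit is wide. To use the full width, we must extract many agents at once from an arbitrary packing, and spread an uneven swarm over the exit. We do this with a timetable that every agent computes from $\T$ and $M$. Each step has a fixed duration, whether or not any agent takes part in it.

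If $k<400$, the agents simply use (\ref{ctrl}). Let $k\ge400$, so that $\rho_0>120$. First, all agents retreat radially by $0.4$ at unit speed. They then \emph{wait} until they are released.

\subsubsection{Releasing Rings}
Given an interval $I$ of initial radii and an angle $\psi$, the procedure $\mathrm{Release}(I,\psi)$ splits $I$ into $\lceil50|I|\rceil$ half-open \emph{layers} of width at most $0.02$. The layers are treated from the inside out. The agents of a layer with inner radius $a$ do the following at unit speed.

\begin{enumerate}[label=R\arabic*.,leftmargin=*]
\item They return radially to their initial positions.
\item There are four rounds, one for each value of $\lfloor2a\theta_i(0)\rfloor \bmod 4$. In its round, agent $i$ moves by $0.02$ along a unit vector $\mathbf{u}$. It chooses $\mathbf{u}^{\mathrm{T}}(\p_i-\p_j)\ge0$ for each agent $j$ of the layer within distance $1.1$. It also chooses $\mathbf{u}^{\mathrm{T}}\mathbf{n}\ge0$ if a boundary ray of $\K$ with inward normal $\mathbf{n}$ is within distance $0.02$.
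\item Split $[a-0.02,a+0.04)$ into six bands of width $0.01$, and let $H=\lceil2a\psi\rceil+1$. A \emph{ring} consists of the agents that now have the same band and the same $\lfloor2a\theta_i\rfloor\bmod H$. The $6H$ rings, empty ones included, receive consecutive slots of two time units, inner bands first. A ring starts to advance radially at the beginning of its slot.
\end{enumerate}

\textbf{Lemma 3}. Let $k\ge400$ and $\inf I\ge\rho_0$. Suppose that the agents with initial radius at least $\inf I$ are waiting, and that all others are removed or at rest at radii at most $\inf I-2$. Then $\mathrm{Release}(I,\psi)$ is well defined, takes at most $13H$ per layer, and keeps the centers in $\K\cap\T$. Agents of one ring differ in angle by more than $\psi$, and of two advancing rings the earlier leads by more than $1.9$ in radius. While the rings advance at radii at least $2/\psi$, there is no conflict among released and waiting agents.

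\emph{Proof}. See \emph{Appendix B}. $\square$

\subsubsection{The Timetable}
Put $c=10^{-6}\gamma^2$ and, for $q=0,1,\dots$,
\begin{equation*}
W_q=(1+c)^q\left(\frac{2\rho_0}{\gamma}+\frac7c\sqrt{\frac M\alpha}\right),\qquad R_q=\frac{4W_q}{\gamma}.
\end{equation*}
Divide $\K$ into $g=\lfloor k/4\rfloor$ equal \emph{sectors} of angle $\beta=\alpha/g\ge4/\rho_0$.

The \emph{near stage} is $\mathrm{Release}([\rho_0,R_0),2/\rho_0)$, whose rings advance to the finishing line, followed by a pause of $R_0-\rho_0+1$. Then the \emph{shells} $[R_q,R_{q+1})$ are treated in order, as follows, with $W=W_q$.

\begin{enumerate}[label=S\arabic*.,leftmargin=*]
\item \emph{Parking}. Run $\mathrm{Release}([R_q,R_{q+1}),8/W)$. Number its rings $\nu=0,\dots,N-1$ in order of release. The agents of ring $\nu$ stop at radius $2W+2\nu$. A pause of $2R_q$ follows.
\item \emph{Counting}. Each parked agent moves along its circle from the angle $\theta$ to $\alpha/4+\theta/2$. It then turns toward $\alpha/4$ at angular speed $1/(3W)$. It stops at $\alpha/4$, or as soon as the next agent of its ring is at angular distance $\omega=3/(4W)$. The agents go back to where this turning began, and repeat it toward $3\alpha/4$. The $j$th of $m$ agents in a ring stops at $\alpha/4+(j-1)\omega$ and at $3\alpha/4-(m-j)\omega$, and so learns $j$ and $m$.
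\item \emph{Balancing}. In the middle half of each sector, fix $\lceil\beta W/4\rceil$ rays at angular spacing $2/W$, called \emph{columns}. Label all $J=g\lceil\beta W/4\rceil$ columns by $0,\dots,J-1$ so that label $y$ lies in sector $y\bmod g$. Ring $\nu$, with $m$ agents, moves onto the columns $\nu,\nu+1,\dots,\nu+m-1\pmod J$. Its $j$th agent takes the $j$th of these in angular order.
\item \emph{Stacking}. These agents advance at unit speed. Each stops at radius $W$, or as soon as the agent in front of it on its column is at distance $1.5$.
\item \emph{Draining}. If $R_q\ge M/k$, all agents stacked so far use (\ref{ctrl}) for $2R_q/c$ time units.
\end{enumerate}

Each move in S2--S4 is allotted $10W$ time units. Moves to a prescribed angle are linear in time over this period, so the speed limit is respected.

\textbf{Theorem 2}. Under \emph{Assumptions 1--3}, suppose that (i) $r_{\mathrm{a}}\ge4r_{\mathrm{s}}$; (ii) the agents know $M$, share a clock and use the modified controller. Then they pass safely in time
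\begin{equation*}
t_1\le C\left(L+\frac MB\right)\le C\left(\ell+B+\frac MB\right),
\end{equation*}
where $C$ depends only on $\gamma$. For every initial state with $\ell\ge B$, this is at most $23C$ times the passing time of any safe motion with speeds at most $1$.

\emph{Proof}. See \emph{Appendix C}. $\square$

\section{Distributed Control for a Connected Quadrangle Virtual Tube}
\subsection{A State That Cannot Be Cleared}
The guarantee for all initial states does not extend even to two quadrangles.

\textbf{Proposition 2}. There are a tube $\Q$ satisfying the width condition of \cite[Theorem 2(iii)]{source} and two agents satisfying \emph{Assumption 1} that cannot pass safely under any motion.

\emph{Proof}. In Cartesian coordinates, take $\Q=\{|x|\le1,\ |y|\le(25-7|x|)/24\}$ with the finishing line on $x=1$. Its half-width is at least $3/4>r_{\mathrm{s}}/\gamma=25/48$. Place the agents at $(0,\pm0.51)$, and let $X$ be the sum of their values of $|x|$. While $X\le0.28$, avoiding the legs requires $|y|<(12.5-7|x|)/24$ for each agent. When $X$ first equals $0.28$, their squared distance is therefore below $0.28^2+0.96^2=1$. $\square$

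\subsection{A Controller Using Wall Clearance}
\textbf{Assumption 4}. The agents know a simple polygon $\PP\subset\Q$ with $\dist(\PP,\partial\Q)>r_{\mathrm{s}}$ that meets the finishing line exactly in one of its edges, $E$. It contains the disc of radius $4r_{\mathrm{s}}=2$ about each $\p_i(0)$.

In this section, $\Gamma(\p)$ is the shortest path in $\PP$ from $\p$ to $E$, and $\rho(\p)$ is its length. Agents are ordered by $\rho_i=\rho(\p_i)$, with ties broken by their coordinates. Define
\begin{equation*}
\kappa=\sup\{|\rho(\p)-\rho(\z)|:\ \p,\z\in\PP,\ \|\p-\z\|\le1\}.
\end{equation*}
This constant is finite and at least $1$, and it equals $1$ for convex $\PP$. It is at most $\sqrt2$ if nonadjacent edges of $\PP$ are more than $1$ apart and no interior angle exceeds $270^\circ$. Indeed, each piece of $[\p,\z]$ outside $\PP$ can then be replaced by a detour through one vertex that is at most $\sqrt2$ times as long.

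With its shortest-path metric, $\PP$ is a complete CAT(0) space, being glued from triangles along edges in a tree pattern \cite[II.11.1]{bh}. In such a space geodesics are unique, nearest points in a closed convex set are unique, and the distance to that set is convex along geodesics \cite[II.1.4, II.2.4, II.2.5]{bh}. So $\Gamma(\p)$ is unique and $\rho$ is convex on each segment in $\PP$. For an interior point $\p$, let $-\e(\p)$ be the initial unit direction of $\Gamma(\p)$. Near $\p$, the function $\rho$ is convex and $1$-Lipschitz, and it decreases at unit rate along $-\e(\p)$. Hence $\e(\p)$ is its gradient, and
\begin{equation}
\rho(\z)\ge\rho(\p)+\e(\p)^{\mathrm{T}}(\z-\p)\quad\text{if }[\p,\z]\subset\PP. \label{conv}
\end{equation}

The controller has two parts. During $[0,1]$, agent $i$ retreats with the constant velocity $\e_i=\e(\p_i(0))$. Afterward, the agents decide synchronously with a period $h>0$. Agent $j$ hovers for the period if some agent $i$ ahead of it satisfies
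\begin{equation}
\rho_j-\rho_i\le\kappa+h,\qquad d_{ij}\le\kappa+1+2h. \label{wait}
\end{equation}
Otherwise it follows $\Gamma(\p_j)$ at unit speed.

\textbf{Theorem 3}. Under \emph{Assumptions 1, 2, 4}, suppose that (i) $r_{\mathrm{a}}+r_{\mathrm{s}}\ge\kappa+1+2h$; (ii) the agents start together and use this controller. Then they pass $\Q$ safely in time
\begin{equation*}
t_1\le\max_i\rho(\p_i(0))+1+(\kappa+2h)M .
\end{equation*}

\emph{Proof}. The centers remain in $\PP$, so the boundary is avoided. We first treat the retreat, writing $\p_i,\rho_i$ for initial values. By (\ref{conv}), $\rho(\p_i+t\e_i)=\rho_i+t$ for $0\le t\le1$. So $\Gamma(\p_i+\e_i)$ runs straight back to $\p_i$ and continues along $\Gamma(\p_i)$.

Let $\rho_i\le\rho_j$ and $\mathbf{w}=\p_j-\p_i$. If $\|\mathbf{w}\|>4$, the retreat is safe for this pair. Otherwise $[\p_i,\p_j]\subset\PP$, and (\ref{conv}) gives
\begin{equation}
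\e_j^{\mathrm{T}}\mathbf{w}\ge\rho_j-\rho_i\ge\e_i^{\mathrm{T}}\mathbf{w}, \label{mono}
\end{equation}
so the distance does not decrease.

Suppose that some $\z\in\Gamma(\p_i+\e_i)$ is within $1$ of $\p_j+\e_j$. Both points lie in the disc of radius $2$ about $\p_j$, so $\rho(\z)\ge\rho_j\ge\rho_i$. Thus $\z=\p_i+t\e_i$ with $t\in[0,1]$, and $\|\mathbf{w}\|\le3$. By (\ref{mono}), $(\e_j-t\e_i)^{\mathrm{T}}\mathbf{w}\ge0$. Hence $\|\p_j+\e_j-\z\|\ge\|\mathbf{w}\|>1$, a contradiction. At time $1$, the current positions therefore satisfy
\begin{equation}
\dist(\p_j,\Gamma(\p_i))>1\quad\text{whenever $i$ is ahead of $j$}. \label{inv}
\end{equation}

We show that (\ref{inv}) persists, which excludes conflicts. Let $i$ be ahead of $j$ at the start of a period. If $j$ hovers, the order is kept and $\Gamma(\p_i)$ only shrinks. If the first inequality in (\ref{wait}) fails, then $\rho_j-\rho(\z)>\kappa$ for all $\z\in\Gamma(\p_i)$ throughout the period, which gives (\ref{inv}). If the second fails, then $d_{ij}>\kappa+1$ throughout. A violation of (\ref{inv}), in either order, would give a point $\z$ of the leader's path within $1$ of the follower. Then $\rho(\z)$ would be at most $\kappa$ below the leader's value, and so $d_{ij}\le\kappa+1$, which is impossible.

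Finally, apply \emph{Lemma 2} from time $1$ with $\Delta=\kappa+2h$ and $Z=\max_i\rho(\p_i(0))+1$. It gives $t_1\le1+Z+(M-1)\Delta+h$, and $1+h\le\Delta$. $\square$

\section{Conclusion}
A narrowing trapezoid satisfying \emph{Assumption 3} can be cleared from every collision-free state by a memoryless local feedback in linear time. With a common clock and knowledge of $M$, the time is within a constant factor of the centralized optimum whenever the speed limits are equal and $\ell\ge B$. Connected quadrangle tubes need a further hypothesis, and the wall clearance of \emph{Assumption 4} is enough.

The results are theoretical and assume exact sensing and actuation. The constant in \emph{Theorem 2} is very large and has not been optimized. We do not know whether its order can be attained without a clock or knowledge of $M$. The bound of \emph{Theorem 3} does not yet take advantage of a wide tube.

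\appendices
\section{Proof of Theorem 1}
Each agent moves on its own ray, so it stays in $\K$.

\emph{No conflict}. Let $i$ be ahead of $j$ at a sampling time, with $d_{ij}>1$. If $d_{ij}>1+\eta$, the pair is safe for the period, since $2h<\eta$. Otherwise $j$ retreats by (\ref{clear}). Then the radii $a=\rho_i$ and $b=\rho_j$ keep the order $a\le b$, and
\begin{equation*}
\tfrac12\tfrac{\mathrm{d}}{\mathrm{d}t}d_{ij}^2=(b-a\cos\varphi)+\dot a\,(a-b\cos\varphi).
\end{equation*}
The right side equals $(a+b)(1-\cos\varphi)$ for $\dot a=1$ and $(b-a)(1+\cos\varphi)$ for $\dot a=-1$. It is therefore nonnegative whatever $i$ does.

\emph{Bounded retreat}. Let $\bar\rho_j$ be the largest element of $\rho_j(0)+h\mathbb{Z}$ not exceeding $(1+2\eta)(\rho_j(0)+0.3)$. By (\ref{par}), $\rho_j(0)\le\bar\rho_j<\rho_j(0)+1/2$. We show by induction over the periods that $\rho_j\le\bar\rho_j$ for all $j$. Radii at sampling times lie in $\rho_j(0)+h\mathbb{Z}$. So it suffices to prove that $s_{ij}>1+\eta$ whenever $\rho_j=\bar\rho_j$ and $i$ is ahead of $j$.

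Suppose first that $i$ was ahead of $j$ at time $0$. Scale the configuration of \emph{Lemma 1} by $1+2\eta$. The segment $[\mathbf{0},\p_i]$ is contained in the scaled segment of $i$, and $\p_j$ is within $h$ of the scaled position of $j$. Hence $s_{ij}>1+2\eta-h>1+\eta$.

Otherwise $i$ overtook $j$ in some earlier period. At the start of that period, their radii $a=\rho_j$ and $b=\rho_i$ satisfied $a\le b\le a+2h$. Agent $i$ did not retreat, so $s_{ji}>1+\eta$ at that time. We claim that then $s_{ji}=b\chi_{ij}$. This is clear if $\varphi\ge\pi/2$. If $\varphi<\pi/2$, then $s_{ji}\le b\sin\varphi+2h$, so $b\sin\varphi>1$. Since $b\le R_{\T}+1/2$,
\begin{equation*}
b(1-\cos\varphi)\ge\tfrac12b\sin^2\varphi>\frac1{2b}\ge2h .
\end{equation*}
Thus $b\cos\varphi\le a$, so the foot of the perpendicular lies on $[\mathbf{0},\p_j]$, proving the claim.

If $i$ hovered in that period, then $j$ retreated. So $b\le a+h\le\bar\rho_j$, and $\bar\rho_j\chi_{ij}>1+\eta$. If $i$ advanced, then $b\chi_{ij}>1+2\eta$ and $b\le\bar\rho_j+2h$, which gives the same inequality. At the present time, (\ref{clear}) yields $s_{ij}\ge\bar\rho_j\chi_{ij}>1+\eta$. This completes the induction. In particular, no center crosses the starting line.

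\emph{Passing time}. By (\ref{clear}), an agent $j$ that does not advance has an agent $i$ ahead with $\rho_j\le\rho_i+1+2\eta$. So \emph{Lemma 2} applies with $Z=\rho_{\max}$ and $\Delta=1+2\eta+2h\le1+3\eta$. An agent is removed no later than when its radius reaches $\rho_0$. Hence $t_1\le L+(M-1)\Delta+h\le L+(1+3\eta)M$. $\square$

\section{Proof of Lemma 3}
A layer takes $0.4+0.08+12H\le13H$ time units. Before they advance in R3, its agents are always less than $1/2$ from their initial positions, so they stay between the two bases.

\emph{Step R1}. Among the agents of the layer and the waiting agents, the radial displacement is nonnegative and nondecreasing in the initial radius. So there is no conflict, by (\ref{dist}). The same argument covers the initial retreat. At the end of R1, (\ref{dist}) gives $d^2>1+0.4^2$ between an agent of the layer and a waiting agent. Their distance thus stays above $1.05$ during R2. Rings of earlier layers have advanced for at least two time units and lead by more than $1.9$. In particular, the agents of the layer recognize one another by their radii.

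\emph{Step R2}. The radii in the layer stay in $[a-0.02,a+0.04)$, and $a>120$. For two of its agents, (\ref{dist}) gives
\begin{equation}
d>1\Rightarrow a\varphi>0.99,\qquad d\le1.1\Rightarrow a\varphi<1.2 . \label{arc}
\end{equation}
Assume that a round starts without conflict. By (\ref{arc}), an agent has at most one neighbor of the layer within $1.1$ on each angular side. If a boundary ray is within $0.02$, the angle to it is below $0.03/a$, so there is no neighbor on that side. The other ray is then far away, since $\alpha a\ge400$. Thus $\mathbf{u}$ is subject to at most two homogeneous linear inequalities, and these have a unit solution in the plane. The move stays in $\K$.

Two agents that move in the same round start with $a\varphi>1.5$, hence with $d>1.1$. A pair that starts a round with $d>1.1$ keeps $d>1.06$. In any other pair at most one agent moves, $d$ does not decrease, and a move adds at least $0.02^2$ to $d^2$. Every agent moves once. So R2 is safe, and afterward
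\begin{equation}
d^2>1+0.02^2 \label{margin}
\end{equation}
between each agent of the layer and every other agent of the layer or waiting agent.

\emph{Step R3}. Let agent $i$ start to advance from radius $b>100$. Let $j$ be a waiting agent or an agent of a later ring, at rest at radius $b+\xi$. The order of the bands gives $\xi\ge-0.01$. After time $t$, the pair is safe if $\xi+t>1$. Otherwise $|\xi|\le1$ and $t<b$, and (\ref{dist}), (\ref{margin}) give
\begin{align*}
d^2&>(\xi+t)^2+(1-t/b)(1+0.02^2-\xi^2)\\
&\ge1+0.02^2+t^2+2\xi t-2t/b\\
&\ge1+(t-0.02)^2 .
\end{align*}
Different rings start at least two time units apart, and the earlier starts less than $0.06$ behind the later. So it leads by more than $1.9$.

By (\ref{arc}), the agents of the layer have distinct values of $\lfloor2a\theta\rfloor$. Within a ring these differ by at least $H$, so $\varphi>(H-1)/(2a)\ge\psi$. At radii at least $2/\psi$, the distance is then at least $4/\pi>1$. $\square$

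\section{Proof of Theorem 2}
Below, $C$ denotes constants depending only on $\gamma$. If $k<400$, then $B\le C$ by (\ref{geom}), and \emph{Theorem 1} gives the bound. Let $k\ge400$. The near stage is safe by \emph{Lemma 3}, because $2/\psi=\rho_0$, and it removes all its agents.

We treat the shells by induction. The hypothesis is that, before shell $q$, the agents of earlier shells are removed or stacked at radii at most $W-2$, where $W=W_q$. If shell $q$ contains an agent, then $x_1\ge\gamma R_q=4W$. Also $\gamma W\ge2\rho_0>x_0+1/2$. So every point of $\K$ with radius in $[W,3W]$ lies in $\T$, more than $1/2$ from both bases.

\emph{Parking}. Since $cR_q\ge1$, the shell has at most $51cR_q$ layers. Each has $a\le2R_q$, so $H\le130/\gamma$. Hence
\begin{equation*}
N\le6\cdot\frac{130}{\gamma}\cdot51c\cdot\frac{4W}{\gamma}<\frac W2 .
\end{equation*}
All parking radii therefore lie in $[2W,3W]$. They are $2$ apart and follow the order of release, so stopping preserves the radial gaps of \emph{Lemma 3}.

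\emph{Counting and balancing}. After the first move of S2, the angular gaps in a ring exceed $4/W>\omega$. As all agents turn at the same rate, a gap shrinks only after the agent in front has stopped. This proves the stated stopping angles. On circles of radius in $[2W,3W]$, the angle $\omega$ corresponds to a distance between $1.4$ and $2.25$, which is both safe and within sensing range.

A ring has $m\le\alpha W/8+1\le\alpha W/4\le J$ agents, so it receives $m$ distinct columns. Any two columns differ in angle by at least $2/W>\omega$. Linear interpolation between equally ordered configurations with gaps at least $\omega$ keeps the gaps at least $\omega$. So S2 and S3 are safe.

\emph{Stacking}. Fix a column $y$, and suppose that $u$ rings use it. Ring $\nu$, of size $m_\nu$, uses it exactly when $m_\nu>(y-\nu)\bmod J$. Each residue occurs for at most $b=\lceil N/J\rceil\le2/\alpha+1\le6/\alpha$ rings. So the $i$th smallest of these $u$ rings has at least $i/b$ agents. Summing gives $M\ge u^2/(2b)$, and hence
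\begin{equation*}
2u\le2\sqrt{12M/\alpha}<7\sqrt{M/\alpha}\le cW .
\end{equation*}
A nonempty stack thus ends at radius $W+1.5(u-1)\le W_{q+1}-2$, which continues the induction. Agents on different columns are at least $4/\pi$ apart, so S4 is safe.

\emph{Draining}. Stacked agents of different sectors differ in angle by at least $\beta/2\ge2/\rho_0$. By (\ref{clear}), they always satisfy $d_{ij}\ge s_{ij}\ge4/\pi>1+2\eta$. So the sectors neither conflict with nor influence one another under (\ref{ctrl}), and \emph{Theorem 1} applies to each separately. Its retreat bound keeps these agents far from the waiting ones.

Since $g$ divides $J$, a ring of $m$ agents puts at most $m/g+1$ of them into any sector. When $R_q\ge M/k$, a sector therefore holds at most
\begin{equation*}
\frac Mg+\sum_{q'\le q}\frac{W_{q'}}2\le\frac{5M}k+\frac{W_q}c\le\left(5+\frac1c\right)R_q
\end{equation*}
agents. By \emph{Theorem 1}, it is empty after at most $2W+1.3(5+1/c)R_q\le2R_q/c$ time units.

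\emph{Passing time}. Put $R=\min(\rho_{\max},R_0)$. In the near stage, a layer takes at most $78a/\rho_0$. So the layers up to radius $R$ are released and reach the finishing line within
\begin{equation*}
C(R-\rho_0+1)R/\rho_0 .
\end{equation*}
If $R=R_0$, this also bounds the duration of the whole stage. If $\sqrt{M/\alpha}\le\rho_0$, then $R\le C\rho_0$ and the bound is at most $CL$. Otherwise $R\le C\sqrt{M/\alpha}$, and it is at most $CM/k$. This covers the case $\rho_{\max}<R_0$.

Let $\rho_{\max}\ge R_0$. Then $\rho_{\max}\le2L$, since $R_0\ge2\rho_0$. Let $q^*$ be the first index with $R_{q^*}\ge M/k$ and $R_{q^*+1}>\rho_{\max}$. All agents are removed by the end of shell $q^*$, and minimality gives $R_{q^*}\le2\max(\rho_{\max},M/k)$. Shell $q$ takes at most $CR_q$ time units. These durations sum geometrically to at most $CR_{q^*}$.

In both cases $t_1\le C(L+M/k)$, and (\ref{geom}) gives the stated bound. Finally, let $\ell\ge B$, and let $t^*$ be the passing time of any safe motion with speeds at most $1$. \emph{Proposition 1} gives $\ell+B+M/B\le2t^*+21t^*=23t^*$. $\square$

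\begin{thebibliography}{99}
\bibitem{source} Y. Gao, C. Bai, and Q. Quan, ``Distributed control for a multi-agent system to pass through a connected quadrangle virtual tube,'' arXiv:2207.06666, 2022.
\bibitem{curve} Q. Quan, Y. Gao, and C. Bai, ``Distributed control for a robotic swarm to pass through a curve virtual tube,'' \emph{Robot. Auton. Syst.}, vol. 162, 104368, 2023.
\bibitem{obstacle} Y. Gao, C. Bai, and Q. Quan, ``Distributed control within a trapezoid virtual tube containing obstacles for robotic swarms subject to speed constraints,'' arXiv:2212.12640.
\bibitem{song} W. Song, Y. Gao, and Q. Quan, ``Speed and density planning for a speed-constrained robot swarm through a virtual tube,'' arXiv:2310.00623, 2023.
\bibitem{zhang} Y. Zhang \emph{et al.}, ``Navigating robot swarm through a virtual tube with flow-adaptive distribution control,'' arXiv:2501.11938, 2025.
\bibitem{passos} Y. T. dos Passos, X. Duquesne, and L. S. Marcolino, ``On the throughput of the common target area for robotic swarm strategies -- extended version,'' arXiv:2201.09335, 2022.
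\bibitem{solovey} K. Solovey, J. Yu, O. Zamir, and D. Halperin, ``Motion planning for unlabeled discs with optimality guarantees,'' in \emph{Robotics: Science and Systems}, 2015.
\bibitem{farhana} T. Farhana, O. Filtser, and S. Goldshtein, ``Unlabeled multi-robot motion planning with improved separation trade-offs,'' arXiv:2603.19502, 2026.
\bibitem{borowiecki} P. Borowiecki, D. Dereniowski, and {\L}. Kuszner, ``A framework for distributed discrete evacuation strategies,'' arXiv:2504.14052, 2025.
\bibitem{alreda} F. Al Reda, S. Faure, B. Maury, and E. Pinsard, ``Faster is Slower effect for evacuation processes: A granular standpoint,'' \emph{J. Comput. Phys.}, 2024.
\bibitem{zhou} D. Zhou, Z. Wang, S. Bandyopadhyay, and M. Schwager, ``Fast, on-line collision avoidance for dynamic vehicles using buffered Voronoi cells,'' \emph{IEEE Robot. Autom. Lett.}, vol. 2, no. 2, 2017.
\bibitem{schnorr} C. P. Schnorr and A. Shamir, ``An optimal sorting algorithm for mesh connected computers,'' in \emph{Proc. ACM STOC}, 1986.
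\bibitem{clarke} F. H. Clarke, Y. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 10, 1997.
\bibitem{bh} M. R. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}. Springer, 1999.
\end{thebibliography}

\end{document}
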